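# A Sharp Penalty Threshold and a Grid Obstruction for the Local Stability of Smooth Solutions of the Bilinear Euler Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun, Tai, Wang, and Chang write the image gradient in the Euler elastica (EE) model as a product $qn$, penalize this relation with a weight $\alpha$, and prove that their HALM algorithm converges to a critical point. We ask whether a critical point can be both a local minimizer and a smooth approximation of an image with curved level lines, as the mesh size $h$ tends to zero with the continuum parameters fixed. For bounded $\alpha$, the bending energy of local minimizers tends to zero wherever the gradients are bounded in $L^2$ and $qn$ does not oscillate from pixel to pixel. For critical points with $n,q$ bounded in $C^4$ and $q,\alpha$ bounded away from zero, we find the sharp threshold $\alpha\asymp1/h$. If $h\alpha\to0$, every point of nonzero curvature is unstable. If $h\alpha$ is bounded below, the Hessian is positive definite near every point whose level line avoids three lattice directions. At those directions a second instability occurs under an explicit generic condition, and it persists even when the constraint is imposed exactly. As a result, every image in an open dense subset of $C^3$ has a point of nonzero gradient near which no local minimizers converge to it in this smooth sense.

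**Key words.** Euler elastica; bilinear decomposition; penalty method; second variation; Morse index; wave packets

**MSC codes.** 49M25; 65K10; 68U10

## 1. Introduction

The Euler elastica (EE) model restores an image $u$ from data $f$ by solving
$$\min_u\int_\Omega\Big(a+b\Big(\operatorname{div}\frac{\nabla u}{|\nabla u|}\Big)^2\Big)|\nabla u|\,dx+\frac12\int_\Omega(u-f)^2\,dx,\qquad a,b>0.\tag{1.1}$$
The curvature term is meant to favor smooth level lines. We study whether a discrete version of (1.1) has local minimizers with such level lines.

Algorithms for (1.1) include gradient descent [7], augmented Lagrangian methods [17], operator splitting [9], and penalty relaxation [10]. Liu, Sun, Tai, Wang, and Chang [12] write $\nabla u=qn$ with $q\ge0$ and $|n|=1$. They replace this relation by a quadratic penalty with a fixed weight $\alpha$, and discretize with a forward gradient and a backward divergence. They prove that their hybrid alternating minimization (HALM) algorithm decreases the energy and converges to a critical point on a fixed grid.

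For parametrized curves, the variational convergence of discrete elastica energies is established [5, 14], and Bartels, Kovács, and Schneider [1] obtain error estimates for stable stationary states. For images, the relaxation of the continuum energy is studied in [2, 13], and Chambolle and Pock [6] discretize a convex relaxation. Shi and Tai [16] recently proposed another reformulation and left its convergence to the elastica model open. Schrader et al. [15] report checkerboard artifacts for a different finite difference stencil. We know of no earlier analysis of the second variation of the model in [12] under mesh refinement.

One would like to improve the convergence theorem of [12] so that the limit is a local minimizer and, on fine grids, is smoothly close to a smooth solution of (1.1). We prove three limits on such an improvement. All of them hold for arbitrary data.

- **Bounded penalties.** Every local minimizer satisfies a pointwise bound on its bending energy (Theorem 3.2). This energy tends to zero wherever the gradients are bounded in $L^2$ and the differences of $qn$ between adjacent pixels tend to zero in $L^2$.
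- **A sharp threshold.** Consider critical points with $n,q$ bounded in $C^4$ and $q,\alpha$ bounded away from zero. If $h\alpha\to0$, the Morse index tends to infinity near every point of nonzero curvature. If $h\alpha$ is bounded below, the Hessian is positive definite on a small disc about every point whose level line is not parallel to $e_1$, $e_2$, or $e_1-e_2$ (Theorem 4.5(1), (2)).
- **An obstruction for every penalty.** For the same class of critical points, the index tends to infinity near a rightmost or topmost point of a level line, provided that the curvature and the tangential derivative of $q$ are nonzero there. This includes $\alpha=\infty$ (Theorem 4.5(3)). A generic image has such a point or its diagonal counterpart (Corollary 4.6).

The continuum energy has neither instability (Example 6.1). The first one is caused by the penalty, and we detect it with oscillating variations, as in the classical Legendre–Hadamard condition [8]. The second is caused by the grid: the difference quotient along level lines has localized approximate null vectors. The idea of constructing such wave packets comes from Hörmander [11] and, for matrices, from Trefethen and Chapman [18]. We show that they produce negative directions of the elastica Hessian.

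The results are asymptotic in $h$. They do not assess the experiments in [12], and they do not exclude convergence of local minimizers in weak norms.

Section 2 presents the model and its second variation. Sections 3 and 4 treat bounded and arbitrary penalties, respectively. Section 5 covers other functions of the curvature, section 6 gives examples, and section 7 concludes.

## 2. Discrete model and its second variation

### 2.1. Discretization and penalty

Let $\Omega$ be the unit torus, with a grid of mesh size $h=1/N$. We write $w^{+j}=w(\cdot+he_j)$ and $D_jw=(w^{+j}-w)/h$, and denote the backward quotient by $D_j^-$. Set $D=(D_1,D_2)$ and $\operatorname{curl}F=D_1F_2-D_2F_1$, so that $\operatorname{curl}D=0$. The symbol $\sum_h$ means $h^2$ times the sum over pixels, and it defines $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We use the identities
$$D_j(wz)=wD_jz+zD_jw+hD_jw\,D_jz,\tag{2.1}$$
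$$-2\sum\nolimits_hMwD_jw=\sum\nolimits_h\big[hM(D_jw)^2+(D_j^-M)w^2\big].\tag{2.2}$$
Both hold for difference quotients along any lattice vector.

The model of [12] minimizes
$$E(u,n,q)=\sum\nolimits_h\Big[\phi(\kappa)q+\frac12(u-f)^2+\frac\alpha2|Du-qn|^2\Big],\qquad\kappa=D_1^-n_1+D_2^-n_2,\tag{2.3}$$
subject to $|n|=1$ and $q\ge0$. Until section 5, $\phi(\kappa)=a+b\kappa^2$. We also allow $\alpha=\infty$, which means that $Du=qn$ is imposed exactly. The bending energy is $b\sum_hq\kappa^2$.

We keep $a$ and $b$ fixed, so that (2.3) discretizes one continuum problem. The paper [12] uses unit mesh size, and its parameters correspond to our $a/h$, $b/h^3$, and $\alpha/h^2$.

Write
$$n=(\cos\theta,\sin\theta),\quad t=(-\sin\theta,\cos\theta),\quad p=\phi'(\kappa),\quad m=pq,\quad r=Du-qn.$$
The tangential difference operator is $Tw=t\cdot Dw$, with adjoint $T^*w=-\sum_jD_j^-(t_jw)$. We also need
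$$\beta(\theta)=t_1n_1^2+t_2n_2^2=t_1t_2(t_1+t_2).$$
It vanishes exactly when $t$ is parallel to $e_1$, $e_2$, or $e_1-e_2$. We call these the *lattice directions*.

### 2.2. Stationarity and the Hessian

For a perturbation $(v,\psi,\rho)$ of $(u,\theta,q)$, put
$$s=Dv-\rho n-q\psi t.$$
The first variation of $J=\sum_h\phi(\kappa)q$ is $\sum_h(\phi\rho-\psi Tm)$, and that of the penalty is $\alpha\langle r,s\rangle$. At a pixel with $q>0$, the derivatives of $E$ in $q$ and $\theta$ therefore vanish exactly when
$$r=\frac1\alpha\Big(\phi(\kappa)\,n-\frac{Tm}q\,t\Big).\tag{2.4}$$
We call a feasible configuration *stationary in $U$* if (2.4) holds at every pixel of $U$ with $q>0$. Critical points and local minimizers have this property for every $f$.

A perturbation is *admissible* if $\psi$ and $\rho$ are supported at such pixels. For $\alpha=\infty$ we also require $s=0$, and we omit all terms containing $s$.

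**Lemma 2.1.** *For every admissible perturbation of a stationary configuration, there is a smooth feasible curve through the configuration along which $E$ has second derivative*
$$H=\|v\|^2+\alpha\|s\|^2+\sum\nolimits_h\Big[\phi''q(T^*\psi)^2-2p\rho\,T^*\psi+2\rho\psi\frac{Tm}q+(\phi q+n\cdot Dm)\psi^2\Big].\tag{2.5}$$

*Proof.* For finite $\alpha$, use $(u+\varepsilon v,\theta+\varepsilon\psi,q+\varepsilon\rho)$. Then $n'=\psi t$, $n''=-\psi^2n$, and $\kappa'=-T^*\psi$. Summation by parts gives
$$J''=\sum\nolimits_h\big[\phi''q(T^*\psi)^2-2p\rho T^*\psi+(n\cdot Dm)\psi^2\big].$$
The fidelity term contributes $\|v\|^2$. The penalty contributes $\alpha\|s\|^2+\alpha\langle r,q\psi^2n-2\rho\psi t\rangle$, and (2.4) turns this inner product into the two remaining terms of (2.5).

For $\alpha=\infty$, use $u+\varepsilon v$, whose gradient is $(q+\varepsilon\rho)n+\varepsilon q\psi t$. Its modulus and angle have first derivatives $\rho,\psi$ and second derivatives $q\psi^2,-2\rho\psi/q$. Inserting the latter into the first variation of $J$ gives the same two terms. ∎

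The *index in $U$* is the largest dimension of a space of admissible perturbations supported in $U$ on which $H$ is negative definite. A local minimizer has index zero.

## 3. Bounded penalties and loss of curvature

We start with a Liouville lemma. Let $\nabla$ denote the forward difference gradient on $\mathbb Z^2$ in this section. Fix a unit vector $n_0$, let $t_0$ be its rotation by $\pi/2$, and put $T_0=t_0\cdot\nabla$.

**Lemma 3.1.** *Let $k:\mathbb Z^2\to\mathbb R$ satisfy $T_0k=0$ and $|k(z)|\le C(1+|z|)^{3/4}$. Suppose that, for some finite $\alpha_0$ and all finitely supported $V,\Psi$,*
$$\sum_{\mathbb Z^2}\big[\alpha_0(T_0V)^2+2b(T_0^*\Psi)^2-4bk\,(n_0\cdot\nabla V)\,T_0^*\Psi\big]\ge0.\tag{3.1}$$
*Then $k(0)=0$.*

*Proof.* Write $t_0=(t_1,t_2)$. The symbol of $T_0$ is $t_1(e^{i\omega_1}-1)+t_2(e^{i\omega_2}-1)$. It is nonzero almost everywhere, so the functions $T_0^*\Psi$ are dense in $\ell^2$. Letting them tend to $k\,n_0\cdot\nabla V$ gives
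$$2b\sum k^2(n_0\cdot\nabla V)^2\le\alpha_0\sum(T_0V)^2.\tag{3.2}$$

Suppose first that $t_1t_2(t_1+t_2)\ne0$. At a zero of the symbol, $|t_1e^{i\omega_1}+t_2e^{i\omega_2}|=|t_1+t_2|$. This forces $\omega_1=\omega_2$, and then $\omega=0$ modulo $2\pi$. The Fourier transform of $k$ is thus supported at the origin. Hence $k$ is a polynomial, and the growth bound makes it constant. By Plancherel's theorem, (3.2) becomes a pointwise inequality between symbols. At $\omega=\varepsilon n_0$ it reads $2bk^2(\varepsilon^2+O(\varepsilon^3))\le C\varepsilon^4$, so $k=0$.

Otherwise $t_0$ is parallel to some $d\in\{e_1,e_2,e_1-e_2\}$, and $T_0$ is a multiple of a translate of the difference along $d$. Then $k=k(0)$ on $\mathbb Zd$. Fix $0\neq\zeta\in C_c^\infty(\mathbb R)$. Set $V(jd)=\zeta(j/L)$, and $V=0$ off this line. On the line, $|n_0\cdot\nabla V|\ge|V|$. So (3.2) gives $Lk(0)^2\le C/L$ for all large $L$. ∎

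**Theorem 3.2.** *For $\alpha_0<\infty$ and $\delta>0$ there is an integer $R=R(a,b,\alpha_0,\delta)$ with the following property. Let $h\le1/R$ and $0<\alpha\le\alpha_0$. If a configuration is stationary and has index zero in $\{x+hz:z\in\mathbb Z^2,\ |z|\le R\}$, then*
$$(q\kappa^2)(x)\le\delta+\delta\sum_{|z|\le R}\frac{|Du(x+hz)|^2}{(1+|z|)^3}+R\sum_{|z|\le R}\big|(qn)(x+hz)-(qn)(x)\big|^2.\tag{3.3}$$
*In particular, (3.3) holds at every pixel of every local minimizer.*

*Proof.* Suppose there is a counterexample for each $R$, and let $R\to\infty$. Label the pixel $x+hz$ by $z$. Put $q_0=q(0)$ and $\Lambda=(q_0\kappa(0)^2)^{1/2}>0$. The failure of (3.3) gives, for $|z|\le R$,
$$|Du(z)|\le\delta^{-1/2}\Lambda(1+|z|)^{3/2},\qquad|(qn)(z)-(qn)(0)|\le R^{-1/2}\Lambda.\tag{3.4}$$
Where $q>0$, equation (2.4) says that $n\cdot Du=q+\phi/\alpha$ and $t\cdot Du=-Tm/(\alpha q)$. Thus
$$q\le|Du|,\qquad b\kappa^2\le\phi\le\alpha_0|Du|,\qquad|Tm|\le\alpha_0q|Du|.\tag{3.5}$$

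Both $q_0$ and $\kappa(0)^2$ are therefore at most $C\Lambda$. Their product is $\Lambda^2$, so both are comparable to $\Lambda$. By (3.4), along a subsequence, $q(z)/q_0\to1$ and $n(z)\to n_0$ for every fixed $z$. In particular $h\kappa(0)\to0$, and so
$$\eta:=h\sqrt{q_0}\to0.$$

By (3.4) and (3.5), along a further subsequence, $\kappa/\sqrt{q_0}$ converges pointwise to a function $k$ with $|k(z)|\le C(1+|z|)^{3/4}$ and $k(0)\ne0$. At each fixed pixel we have $q_0^{-3/2}m\to2bk$ and $hq_0^{-3/2}Tm=O(\eta)$. Hence $T_0k=0$.

Given finitely supported $V,\Psi$, take
$$v=hV,\qquad\psi=hq_0^{-1/2}\Psi,\qquad\rho=n\cdot\nabla V.$$
This perturbation is admissible for large $R$. Since $q\psi=O(\eta)$, we have $s\to(T_0V)t_0$. Also $v\to0$ and $\sqrt{q_0}\,T^*\psi\to T_0^*\Psi$. The remaining terms of (2.5) satisfy
$$\phi q\psi^2=O(\eta^2),\qquad(n\cdot Dm)\psi^2=O(\eta),\qquad\rho\psi\,Tm/q=O(\eta).$$
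Passing to the limit in $h^{-2}H\ge0$ gives (3.1). Lemma 3.1 now contradicts $k(0)\neq0$. ∎

**Corollary 3.3.** *Let $(u_h,n_h,q_h)$ be local minimizers with arbitrary data, $h\to0$, and $\sup_h\alpha_h<\infty$. Suppose that, on an open set $U$, $Du_h$ is bounded in $L^2$ and $hD(q_hn_h)\to0$ in $L^2$. Then the bending energy on each compact subset of $U$ tends to zero.*

*Proof.* Apply $\sum_h$ to (3.3) over the compact set. Since $\sum_z(1+|z|)^{-3}<\infty$, the first two terms contribute at most $C\delta$, with $C$ independent of $R$. The last contribution tends to zero for fixed $R$. Now let $\delta\to0$. ∎

The condition on $hD(q_hn_h)$ holds locally whenever the piecewise constant functions $q_hn_h$ converge strongly in $L^2(U)$.

## 4. Arbitrary penalties and the stability threshold

Consider a sequence $h\to0$, penalties $\alpha_h\in(0,\infty]$ with $\inf_h\alpha_h>0$, and configurations that are stationary in a disc $U$. We call this family *regular* if:

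- $\theta_h$ and $q_h$ are restrictions to the grid of functions bounded in $C^4(U)$;
- these functions converge uniformly, hence in $C^3$, to limits $\theta$ and $q$ with $\inf_Uq>0$.

The limit curvature is $\kappa=\operatorname{div}n=\partial_t\theta$, where $\partial_t=t\cdot\nabla$. Similarly, $\partial_n=n\cdot\nabla$. By (2.4), $|r_h|+|Dr_h|\le C/\alpha_h$ on compact subsets of $U$. If $\alpha_h\to\infty$, it follows that $qn$ is curl free, that is,
$$\partial_tq=q\,\partial_n\theta.\tag{4.1}$$

Fix $x_0\in U$. All perturbations below are supported in a fixed compact subset of $U$.

### 4.1. Discrete estimates

In this subsection all quantities are discrete, and we mostly omit the subscript $h$.

**Lemma 4.1.** *For a regular family,*
$$\begin{aligned}H={}&\|v\|^2+\alpha\|s\|^2-2\langle p\psi,\operatorname{curl}s\rangle+\sum\nolimits_h\big[\phi''q(T^*\psi)^2+W_h\psi^2\big]\\&+\sum\nolimits_h\Big[h\sum_jp\,(qn_j)^{+j}(D_j\psi)^2-2h\psi\,\gamma\cdot D\rho+\epsilon_h\psi\rho\Big].\end{aligned}\tag{4.2}$$
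*Here $W_h$ converges locally uniformly to a continuous function $W$, $|\epsilon_h|\le C(h+1/\alpha)$, and*
$$\gamma=\big(pD_1n_2+t_1D_1p,\ -pD_2n_1+t_2D_2p\big).$$

*Proof.* The terms of (2.5) that contain $\rho$ explicitly add up to $-2\langle\psi,T(p\rho)-\rho Tm/q\rangle$. By (2.1), every grid function $w$ satisfies
$$T(pw)+p\operatorname{curl}(wn)=(Tp+p\operatorname{curl}n)\,w+h\gamma\cdot Dw.$$
Take $w=\rho$ and subtract $\rho/q$ times the identity for $w=q$. Since $\operatorname{curl}Du=\operatorname{curl}Dv=0$, we have
$$\operatorname{curl}(qn)=-\operatorname{curl}r,\qquad-\operatorname{curl}(\rho n)=\operatorname{curl}s+\sum_jD_j(qn_j\psi).$$
Therefore
$$T(p\rho)-\frac\rho qTm=p\operatorname{curl}s+p\sum_jD_j(qn_j\psi)+h\gamma\cdot D\rho-\frac{\epsilon_h}2\rho,$$
where $\epsilon_h=2(p\operatorname{curl}r+h\gamma\cdot Dq)/q$. Expand $D_j(qn_j\psi)=(qn_j)^{+j}D_j\psi+\psi D_j(qn_j)$ and apply (2.2). This gives (4.2) with
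$$W_h=\phi q+n\cdot Dm+\sum_j\big[D_j^-\big(p(qn_j)^{+j}\big)-2pD_j(qn_j)\big].$$
Regularity gives the stated properties of $W_h$ and $\epsilon_h$. ∎

Away from the lattice directions, $T$ controls a small multiple of the full gradient.

**Lemma 4.2.** *Suppose the limit tangent at $x_0$ is not a lattice direction. There are $C,\ell_0>0$ such that, for each $\ell\le\ell_0$ and all sufficiently small $h$,*
$$\|w\|^2+h\|Dw\|^2\le C\ell\,\|Lw\|^2,\qquad L\in\{T,T^*\},\tag{4.3}$$
*for every $w$ supported in the disc of radius $\ell$ about $x_0$.*

*Proof.* Put $e_0=0$ and $(c_0,c_1,c_2)=(-t_1-t_2,t_1,t_2)$. Then
$$hTw(x)=\sum_{i=0}^2c_i(x)w(x+he_i),\qquad hT^*w(x)=\sum_{i=0}^2(c_iw)(x-he_i).$$
Near $x_0$ the $c_i$ are bounded away from zero, and their sum is zero. So one of them, $c_{i_0}$, has sign opposite to the other two.

Evaluate $Tw$ at $x-he_{i_0}$, or $T^*w$ at $x+he_{i_0}$, and replace the coefficients by their values at $x$. This shows that $\|L_0w\|\le\|Lw\|+C\|w\|$, where
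$$L_0w(x)=\sum_{i\ne i_0}|c_i(x)|\,\frac{w(x+hd_i)-w(x)}h.$$
Here $d_i=e_i-e_{i_0}$ for $T$, and $d_i=e_{i_0}-e_i$ for $T^*$. The two vectors $d_i$ form a basis of $\mathbb Z^2$.

Choose a unit vector $\mathbf e$ with $\mathbf e\cdot d_i>0$ for both $i$, and set $M_i=(3\ell+\mathbf e\cdot(x-x_0))|c_i|$. For small $\ell$, on the disc of radius $2\ell$, $M_i$ is comparable to $\ell$ and its backward quotient along $d_i$ is at least $1/C$. Apply (2.2) along $d_i$ with weight $M_i$, and add the two identities:
$$\ell h\|Dw\|^2+\|w\|^2\le C\ell\|w\|\,\|L_0w\|\le C\ell\|w\|\,\|Lw\|+C\ell\|w\|^2.$$
Absorbing the last term gives $\|w\|\le C\ell\|Lw\|$, and then (4.3). ∎

### 4.2. Oscillating variations

In this subsection, coefficients without a subscript $h$ denote limits. Let $\Phi_h$ solve
$$t_h\cdot\nabla\Phi_h=0,\qquad\Phi_h(x_0+y\,n(x_0))=y.$$
By the method of characteristics, these functions exist on a common neighborhood $U_0$ of $x_0$ for small $h$. They are bounded in $C^4$ and converge in $C^3$ to a function $\Phi$. We have $\nabla\Phi_h=g_hn_h$ and $\nabla\Phi=gn$, with $g(x_0)=1$. The set $U_0$ may be taken arbitrarily small, and we assume $\inf_{U_0}g>0$.

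For $\mu,\nu\ge0$ and $A\in C_c^2(U_0)$, define
$$\mathcal TA=\partial_tA-\tfrac\mu2g^2\beta A,\qquad B=\mathcal TA/q,\qquad\mathcal T^*B=-\operatorname{div}(Bt)-\tfrac\mu2g^2\beta B,$$
$$\Gamma=\lim_{h\to0}\gamma\cdot n_h=p\,(n_1^2\partial_1\theta+n_2^2\partial_2\theta)+n_1n_2(\partial_2p-\partial_1p),\tag{4.4}$$
$$\begin{aligned}Q_{\mu,\nu}(A)=\int\Big[&A^2+\phi''q(\mathcal T^*B)^2+2\mu g^2\Gamma AB\\&+\big(W+\mu g^2m(n_1^3+n_2^3)-\nu g^2p^2\big)B^2\Big]dx.\end{aligned}\tag{4.5}$$

**Lemma 4.3.** *Let $\xi=\xi_h\to\infty$, $h\xi^2\to\mu<\infty$, and $\xi^2/\alpha_h\to\nu<\infty$. If $Q_{\mu,\nu}$ is negative definite on a $d$-dimensional subspace of $C_c^2(U_0)$, then the index in $U_0$ is at least $d$ for all small $h$.*

*Proof.* By approximation in $C^2$, we may assume that the subspace consists of smooth functions. It suffices to construct admissible perturbations, linear in $A$, with $2H\to Q_{\mu,\nu}(A)$.

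Put $\Xi=\xi\Phi_h$ and $D_j^+=D_j$. For amplitudes $Z$ bounded in $C^k$, with $k=2$ or $k=4$, Taylor's formula gives
$$D_j^\pm(Ze^{i\Xi})=e^{i\Xi}\Big[i\xi g_hn_{h,j}Z+\partial_jZ\mp\tfrac12h\xi^2g_h^2n_{h,j}^2Z+O(h^{1/2})\Big].\tag{4.6}$$
The remainder is measured in $C^{k-2}$. It has this size because $h\xi$ and $h^2\xi^3$ are $O(h^{1/2})$.

Choose
$$v=A\cos\Xi,\qquad\rho=n_h\cdot Dv,\qquad\psi=\frac{Tv-w}{q_h},\qquad w=\frac\xi{\alpha_h}\,pgB\sin\Xi.$$
Then $s=wt_h$, which vanishes when $\alpha_h=\infty$.

The term of order $\xi$ in (4.6) cancels in both $T$ and $T^*$, because $t_h\cdot n_h=0$. Also $\xi/\alpha_h\to0$. So (4.6) with $k=4$ gives
$$\psi=\operatorname{Re}(B_he^{i\Xi}),\qquad\rho=\xi\operatorname{Re}(Z_he^{i\Xi}),$$
with $B_h\to B$ and $Z_h\to igA$ in $C^2$. Now use (4.6) with $k=2$. Up to errors that tend to zero uniformly,
$$\begin{aligned}\psi&=B\cos\Xi,&T^*\psi&=(\mathcal T^*B)\cos\Xi,\\h^{1/2}D_j\psi&=-\mu^{1/2}gn_jB\sin\Xi,&hD\rho&=-\mu g^2An\cos\Xi,\\\operatorname{curl}s&=\nu pg^2B\cos\Xi,&\alpha_h|s|^2&=\nu p^2g^2B^2\sin^2\Xi.\end{aligned}$$
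Moreover, $\epsilon_h\rho=O(h\xi+\xi/\alpha_h)\to0$.

Insert these expressions into (4.2). Since $h\xi\to0$, the sums may be replaced by integrals. Since $|\nabla\Phi_h|$ is bounded below, integration by parts shows that $\cos^2\Xi$ and $\sin^2\Xi$ converge weakly to $1/2$. The limit of $2H$ is (4.5). ∎

At a zero of $\beta$, the equation $\mathcal TA=0$ can have a sharply localized solution. The next lemma uses it.

**Lemma 4.4.** *Let $\lambda\in(0,\infty]$. Suppose that $\beta(\theta)=0$ and $c:=-\frac12\beta'(\theta)\kappa>0$ at $x_0$. Put*
$$K=\big[2c\,\phi''q+m(n_1^3+n_2^3)-p^2/\lambda\big](x_0).$$
*If $K<0$ or $\Gamma(x_0)\ne0$, then for large $\mu$ the form $Q_{\mu,\mu/\lambda}$ is negative definite on an infinite-dimensional subspace of $C_c^2(U_0)$.*

*Proof.* Use coordinates $(\sigma,y)$, where $y=\Phi$ and $\sigma$ is arc length along the integral curves of $t$, measured from the initial segment. Then $dx=g^{-1}d\sigma\,dy$. Only $\sigma$-derivatives of $A$ occur in (4.5), so
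$$Q_{\mu,\mu/\lambda}(A)=\int Q^y(A(\cdot,y))\,dy,$$
where the forms $Q^y$ have coefficients continuous in $(\sigma,y)$.

On $y=0$, put $S(\sigma)=-\frac12\int_0^\sigma g^2\beta$. Then $\mathcal T=\partial_\sigma+\mu S'$, with $S(0)=S'(0)=0$ and $S''(0)=c$. Choose a short interval $I$ about $0$ on which $S\ge c\sigma^2/4$, and a cutoff $\chi\in C_c^\infty(I)$ equal to $1$ near $0$. For $\eta\in\mathbb R$, set
$$A_0=\chi(\sigma)(1+\eta\sigma)e^{-\mu S}.$$
Near $0$, where $\chi=1$, we have $B=\eta e^{-\mu S}/q$ and $\mathcal T^*B=(2\mu S'+O(1))B$. The rest of $I$ contributes an exponentially small amount.

The probability measure on $I$ proportional to $e^{-2\mu S}d\sigma$ concentrates at $0$. By Laplace's method, the mean of $4\mu(S')^2$ under this measure tends to $2c$. Hence
$$\lim_{\mu\to\infty}\frac{Q^0(A_0)}{\mu\int_Ie^{-2\mu S}d\sigma}=K\frac{\eta^2}{q(x_0)^2}+2\Gamma(x_0)\frac\eta{q(x_0)}.$$
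Under either hypothesis, some $\eta$ makes this limit negative. Fix that $\eta$ and a large $\mu$. By continuity, $Q^y(A_0)<0$ for $y$ in an interval about $0$. The functions $A_0(\sigma)\zeta(y)$, with $\zeta$ smooth and supported in that interval, form the required space. ∎

### 4.3. The main theorem

We call a regular family *unstable at $x_0$* if its index in every neighborhood of $x_0$ tends to infinity. We call it *locally stable at $x_0$* if, for some fixed disc about $x_0$ and all small $h$, $H$ is positive definite on the admissible perturbations supported in that disc.

The curvature vector of the limit is $-\kappa n$. At the rightmost point of a circle, for example, it points in the direction $-e_1$.

**Theorem 4.5.** *Consider a regular family in $U$ and a point $x_0\in U$.*

1. *If $h\alpha_h\to0$ and $\kappa(x_0)\ne0$, the family is unstable at $x_0$. If $\alpha_h$ is also bounded, the index in each neighborhood of $x_0$ is at least a positive multiple of $N^2$ for large $N$.*
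2. *If $\liminf h\alpha_h>0$ and $t(x_0)$ is not a lattice direction, the family is locally stable at $x_0$.*
3. *Whatever the penalties, the family is unstable at $x_0$ if one of the following holds there:*
   - *(a) $-\kappa n$ is a positive multiple of $-e_1$ or $-e_2$, and $\partial_tq\ne0$;*
   - *(b) $-\kappa n$ is a positive multiple of $e_1+e_2$, and $\partial_t(q\kappa)\ne0$.*

   *If $h\alpha_h$ is bounded, the condition $\partial_t(q\kappa)\neq0$ in (b) can be dropped.*

*Proof.* For the instability claims we may pass to subsequences. We thus assume that $h\alpha_h\to\lambda\in[0,\infty]$, and that $\alpha_h$ is either bounded or tends to infinity.

(1) Suppose $\alpha_h$ is bounded. Near $x_0$, $q_h\kappa_h^2$ is bounded below by a positive constant, $Du_h$ is bounded, and $q_hn_h$ is uniformly Lipschitz. Choose $\delta$ small. For small $h$, inequality (3.3) then fails at every pixel of a fixed disc. By Theorem 3.2, each of these pixels has a negative direction supported within distance $Rh$. Directions with well separated supports are $H$-orthogonal, so the index is at least a positive multiple of $N^2$.

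Suppose next that $\alpha_h\to\infty$. Take $\xi^2=\nu\alpha_h$ with $\nu>0$, so that $\mu=0$. Shrink $U_0$ until $p\neq0$ on it. We have
$$Q_{0,\nu}(A)=Q_{0,0}(A)-\nu\int(gp\,\partial_tA/q)^2dx.$$
The last integral is positive for every nonzero compactly supported $A$. So $Q_{0,\nu}$ is negative definite on any given finite-dimensional space once $\nu$ is large, and Lemma 4.3 applies.

(2) Consider perturbations supported in the disc of radius $\ell$, and put $X=\|T^*\psi\|$. By Lemma 4.2,
$$\|\psi\|^2+h\|D\psi\|^2\le C\ell X^2.$$
Since $Tv=q_h\psi+t_h\cdot s$ and $\rho=n_h\cdot(Dv-s)$, the same lemma applied to $v$ gives
$$h\|\rho\|^2\le C(\ell X^2+\|s\|^2).$$

We now estimate (4.2), using $1/\alpha_h\le Ch$. The terms with $W_h$ and $(D_j\psi)^2$ are bounded in absolute value by $C\ell X^2$. After summation by parts, the terms with $\gamma$ and $\epsilon_h$ are bounded by
$$Ch(\|\psi\|+\|D\psi\|)\|\rho\|\le C(\ell X^2+\|s\|^2).$$
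Another summation by parts gives
$$2|\langle p_h\psi,\operatorname{curl}s\rangle|\le\frac{\alpha_h}4\|s\|^2+\frac C{\alpha_h}\big(\|\psi\|^2+\|D\psi\|^2\big)\le\frac{\alpha_h}4\|s\|^2+C\ell X^2.$$
Consequently,
$$H\ge\|v\|^2+\big(\tfrac34\alpha_h-C\big)\|s\|^2+\big(\inf\phi''q_h-C\ell\big)X^2.$$
All coefficients are positive for small $\ell$ and $h$. Since $v=0$ and $s=0$ imply $\psi=\rho=0$, the form is positive definite.

(3) If $\lambda=0$, part (1) applies. Otherwise $\alpha_h\to\infty$ and (4.1) holds. Take $\xi^2=\mu/h$ in Lemma 4.3, so that $\nu=\mu/\lambda$. It remains to check the hypotheses of Lemma 4.4. We use the invariance of $E$ under $(u,n,f)\mapsto(-u,-n,-f)$ and under exchange of the coordinates.

In case (a) we may assume $\theta=0$ and $\kappa>0$ at $x_0$. Since $\beta'(0)=-1$, we get $c=\kappa/2>0$. By (4.4) and (4.1),
$$\Gamma=p\,\partial_n\theta=p\,\partial_tq/q\ne0.$$

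In case (b) we may assume $\theta=\pi/4$ and $\kappa<0$. Since $\beta'(\pi/4)=1/\sqrt2$, we get $c=|\kappa|/(2\sqrt2)>0$. Moreover,
$$\Gamma=\frac{p\,\partial_n\theta+\partial_tp}{\sqrt2}=\frac{\partial_tm}{\sqrt2\,q},\qquad K=\frac q{\sqrt2}\big(|\kappa|\phi''(|\kappa|)-\phi'(|\kappa|)\big)-\frac{p^2}\lambda.\tag{4.7}$$
For the EE model, $m=2bq\kappa$ and $K=-p^2/\lambda$. So $\Gamma\neq0$ if $\partial_t(q\kappa)\ne0$, and $K<0$ if $\lambda<\infty$. ∎

**Corollary 4.6.** *Let $u\in C^3(\Omega)$ have a local extremum at which its Hessian is definite with distinct eigenvalues. Such functions form an open dense subset of $C^3(\Omega)$. Arbitrarily near the extremum there is a point $x_0$, with $\nabla u(x_0)\ne0$, that has the following property. Whatever the data and the penalties, no family of local minimizers with $u_h\to u$ in $L^1$ is regular on a disc about $x_0$.*

*Proof.* Openness follows from the implicit function theorem. For density, subtract a small localized positive definite quadratic form at a maximum point.

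Let $G$ be the Hessian at the extremum. For now, compute $q,n,t,\kappa$ from $u$, with $q=|\nabla u|$. Then
$$q\kappa=t\cdot\nabla^2u\,t,\qquad\partial_tq=n\cdot\nabla^2u\,t,\qquad\partial_t(q\kappa)=\nabla^3u[t,t,t]-2\kappa\,n\cdot\nabla^2u\,t.$$
Since $\nabla u$ is a local diffeomorphism, $n$ takes every direction arbitrarily near the extremum. There $\kappa$ has a fixed sign and $|\kappa|\to\infty$. The vectors $e_1$ and $e_1+e_2$ cannot both be eigenvectors of $G$. If $e_1$ is not one, we find points satisfying (a). If $e_1+e_2$ is not one, we find points satisfying (b). Let $x_0$ be such a point.

Suppose a family of local minimizers as in the statement were regular near $x_0$. Pass to a subsequence with $\alpha_h\to\alpha\in(0,\infty]$. If $\alpha=\infty$, the limit of the family satisfies $qn=\nabla u$, and Theorem 4.5(3) gives a contradiction. If $\alpha<\infty$, Theorem 4.5(1) forces the limit of the family to have $\kappa\equiv0$ on the disc. Then (2.4) gives $\nabla u=(q+a/\alpha)n$. So the level lines of $u$ are straight near $x_0$, contrary to the choice of $x_0$. ∎

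**Remark 4.7 (consequence for HALM).** Let $\alpha<\infty$, and let $z^*$ be a critical point of positive index. Divide the feasible set into finitely many smooth semialgebraic pieces according to the zero set of $q$. On each piece the polynomial $E$ has finitely many critical values, by the semialgebraic Sard theorem [3]. Hence all critical points in some neighborhood $\mathcal W$ of $z^*$ have energy $E(z^*)$.

The feasible points with $E<E(z^*)$ form a relatively open set whose closure contains $z^*$. With the step sizes of [12, section 3.2], HALM does not increase $E$. Started anywhere in that open set, it therefore cannot converge to a critical point in $\mathcal W$.

## 5. Extension to general curvature-based models

Now let $\phi$ be any smooth, positive, even function with $\phi''>0$. This class includes the total rotation variation (TRV) model $\phi=\sqrt{a+b\kappa^2}$, to which HALM is also applied in [12].

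**Theorem 5.1.** *For regular families with $\alpha_h\to\infty$, including $\alpha_h=\infty$, Theorem 4.5 remains true with $\partial_tm$ in place of $\partial_t(q\kappa)$. Suppose in addition that*
$$\kappa\phi''(\kappa)<\phi'(\kappa)\qquad\text{for all }\kappa>0.\tag{5.1}$$
*Then such a family is unstable at every point where $-\kappa n$ is a positive multiple of $e_1+e_2$.*

*Proof.* Lemma 2.1 and the arguments of section 4 for $\alpha_h\to\infty$, up to and including (4.7), use only the stated properties of $\phi$. Under (5.1), formula (4.7) gives $K<0$ for every $\lambda\in(0,\infty]$, which proves the last claim. ∎

One restriction must be added to the first sentence of Theorem 5.1: it does **not** include the final sentence of Theorem 4.5, on bounded $h\alpha_h$. That sentence uses $\kappa\phi''(\kappa)\le\phi'(\kappa)$ for $\kappa>0$, and it extends only under this inequality.

For TRV, $\kappa\phi''/\phi'=a/(a+b\kappa^2)<1$. So (5.1) holds, and the diagonal instability needs no genericity condition. The EE model is the borderline case of equality in (5.1).

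## 6. Examples

**Example 6.1 (stable in the continuum, unstable on fine grids).** Let $u$ be smooth and periodic, with
$$u=x_1+x_1x_2+\tfrac12x_2^2$$
near the origin. Define $f$ there by the Euler–Lagrange equation of (1.1).

Repeating Lemmas 2.1 and 4.1 with derivatives in place of differences shows that the second variation of (1.1) is
$$\int\big[v^2+2bq(\operatorname{div}(Bt))^2+WB^2\big]dx,\qquad B=\partial_tv/q.$$
For $v$ supported in a disc of small radius $\ell$, integration along level lines gives $\|B\|_{L^2}\le C\ell\|\operatorname{div}(Bt)\|_{L^2}$. So the second variation is at least $\|v\|_{L^2}^2$. The same argument applies near any point of a smooth image where the gradient is nonzero.

Now sample $u$ on the grid and take $\alpha=\infty$. The resulting family is regular near the origin. At the origin, $n=e_1$, $\kappa=1$, and $\partial_tq=1$. By Theorem 4.5(3a), the discrete index tends to infinity in every disc about the origin.

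**Example 6.2 (both sides of the threshold occur).** For large $\alpha$ and $|\theta|\le1$, let $q=F_\alpha(\theta)$ be the solution near $1/\cos\theta$ of
$$q+\frac{a+b/q^2}\alpha=\frac1{\cos\theta}.$$
It is smooth in $(\theta,1/\alpha)$. Let $\alpha_h\to\infty$ at any rate. On a small disc about the origin, let $\theta_h$ depend only on $x_2$, and set
$$\theta_h(0)=\tfrac12,\qquad D_2^-\sin\theta_h=-\frac1{F_{\alpha_h}(\theta_h)},\qquad q_h=F_{\alpha_h}(\theta_h),\qquad Du_h=(1,\tan\theta_h).$$
The last field is curl free, so $u_h$ exists on the disc. We have $\kappa_h=-1/q_h$, $m_h=-2b$, and $r_h=\phi(\kappa_h)n_h/\alpha_h$. Thus (2.4) holds exactly.

The recursion is the implicit Euler scheme for a smooth autonomous equation. By induction, its difference quotients of every order are uniformly bounded. The values are therefore interpolated by functions bounded in $C^4$ [4], and the family is regular.

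Its limit has $\theta=\frac12-x_2$ and $\kappa=-\cos\theta$, and $t(0)$ is not a lattice direction. By Theorem 4.5, the family is unstable at the origin if $h\alpha_h\to0$, and locally stable there if $\liminf h\alpha_h>0$.

## 7. Conclusions

The convergence theorem for HALM cannot in general be strengthened to give local minimizers that converge to a curved image in the regular sense of section 4. With a bounded penalty, local minimizers lose their bending energy wherever the gradients are bounded in $L^2$ and $qn$ has no oscillation at the pixel scale. For regular families, a penalty of order $1/h$ is necessary for local stability at a curved point, and it is sufficient away from the lattice directions. At those directions, generic images have an instability that no penalty removes.

We have not determined whether Corollary 3.3 holds without its hypothesis on oscillation. The lattice points not covered by Theorem 4.5(3) also remain open, for example those of concentric circles when $h\alpha_h\to\infty$.
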